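# Size-Weight Trade-offs for Smooth Neural Networks via Topological Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bu, Zhang and Luo bounded the topological entropy of a semi-algebraic network on an interval in terms of its depth and width, whatever its weights are. We ask whether this survives for smooth activation functions. For o-minimal activations it holds on the interval, but we show that it fails in the plane. There is an arbitrarily small analytic, o-minimal perturbation of tanh whose networks with two hidden layers of width 24 have unbounded entropy. We also determine how fast the entropy can grow. For o-minimal analytic activations with exponentially affine tails, a fixed architecture with weights at most $\Lambda$ has entropy $o(\log\log\Lambda)$ in every dimension, and no better rate holds for this class. For tanh, sigmoid, softplus, SiLU and GELU networks with $U$ nodes, the entropy is $O(U^2+U\sqrt{\log\log\Lambda})$. The classical estimate is of order $\log\Lambda$.

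## 1. Introduction

Depth separation arguments rest on measures of complexity that the architecture of a network controls for all values of the weights. Telgarsky used the number of oscillations [Tel16], and later works connected it with periodic orbits of interval maps [CNPW19, CNP20, SC21]. Bu, Zhang and Luo [BZL20] regarded the network itself as a dynamical system. They clip a network $g$ with semi-algebraic units to an interval, and bound the topological entropy of the resulting map $\tau\circ g$ by the depth and the width.

Smooth activations such as tanh and GELU are not semi-algebraic, but they are Pfaffian, and hence definable in an o-minimal structure. For many measures of complexity this is enough. There are weight-independent bounds on the VC dimension [KM97], on Betti numbers [BS14, Gha26] and, for arbitrary o-minimal networks, on the sample complexity [KCS+26].

These methods do not bound the entropy in dimension $n\ge2$. Entropy is an exponential growth rate along iterates, whereas Khovanskii's theorem gives only $2^{O(k^2U^2)}$ for the $k$-th iterate of a network with $U$ nodes. The best estimate we know of is the classical $h_{top}(f)\le n\log^+\mathrm{Lip}(f)$ [KH95, Theorem 3.2.9]. It grows like $\log\Lambda$ when the weights are at most $\Lambda$.

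In this work, we show that o-minimality does not bound the entropy of a fixed architecture, already in the plane. We also show that the dependence on the weights is always $o(\log\log\Lambda)$, and that this rate is optimal. For the standard smooth activations we lower it to $O(\sqrt{\log\log\Lambda})$. We do not decide whether the entropy is bounded for tanh itself.

Several ideas come from earlier work.

- Bounding entropy by the degree of a variety of orbit segments is due to Gromov [Gro03].
- Our auxiliary polynomial follows the method of Bombieri and Pila [BP89]. Lemma 7 is a variant of the Weierstrass polydiscs of Binyamini and Novikov [BN17a, BN17b], with an exponent independent of the ambient dimension.
- The rate in Lemma 6 is that of the tail entropy of a single analytic map [Yom91, BLY15, BN19]. We give a direct proof, because we need its dependence on the map.
- The counterexample combines the lacunary construction of [GKP99] with the storage of a program in the digits of a coordinate [Moo90, KCG94].

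## 2. Preliminaries

Logarithms are in base 2. We write $Q=[0,1]^n$, and $\tau:\mathbb R^n\to Q$ clips each coordinate to $[0,1]$. The maximum norm is $\|\cdot\|$ and the Euclidean norm is $|\cdot|$. Diameters and Lipschitz constants refer to the maximum norm. The letter $C$ denotes constants that depend only on $n$ and the activation function. The geometric facts that we quote are stated in Appendix A.

### 2.1 Background about entropy

Let $f:Q\to Q$ be continuous. Split the set of segments $(x,f(x),\dots,f^T(x))$ into as few sets of diameter at most $2^{-p}$ as possible. The topological entropy $h_{top}(f)$ is the supremum over $p$ of the exponential growth rate of this number in $T$. It satisfies $h_{top}(f^k)=kh_{top}(f)$ [KH95].

We need a version in which the map may change at each step.

**Definition 1.** Let $\mathcal G$ be a class of maps $\mathbb R^n\to\mathbb R^n$. An *orbit set* of length $T$ is a set
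$$\{(x_0,\dots,x_T)\in Q^{T+1}: x_t=g_t(x_{t-1})\text{ for }1\le t\le T\},\qquad g_1,\dots,g_T\in\mathcal G .$$
Let $r(T,p)$ be the least number such that every orbit set of length $T$ splits into that many sets of diameter at most $2^{-p}$. Let $r'(T,p)$ be the least number such that every subset of diameter at most $2^{-p}$ of such an orbit set splits into that many sets of diameter at most $2^{-2p}$.

Both numbers are submultiplicative in $T$, as one sees by cutting a segment in two. Hence
$$h(p):=\lim_T\tfrac1T\log r(T,p)=\inf_T\tfrac1T\log r(T,p),$$
and $h'(p)$ is defined from $r'$ in the same way. The function $h(p)$ is nondecreasing, and
$$h(2p)\le h(p)+h'(p).\tag{1}$$
We put $h(\mathcal G)=\sup_p h(p)$.

### 2.2 Neural networks with analytic units

Let $\Omega=\{x+iy:|y|<1/(1+x^2)\}\subset\mathbb C$.

**Definition 2.** A function $\sigma:\mathbb R\to\mathbb R$ is a *tame activation* if the following hold.

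1. It extends holomorphically to $\Omega$, with bounded derivative.
2. There are affine functions $\ell_\pm$ and $M>0$ with $|\sigma(x)-\ell_\pm(x)|\le Me^{-|x|/M}$ for $\pm x\ge0$.
3. The extension is definable in an o-minimal expansion of the real field.

It is a *Pfaffian activation* if, in addition, the real and imaginary parts of the extension are Pfaffian functions on $\Omega$.

For $\Lambda\ge4$, let $\mathcal G(l,m,\Lambda)$ be the set of networks
$$g=A_l\circ\sigma\circ A_{l-1}\circ\dots\circ\sigma\circ A_0:\mathbb R^n\to\mathbb R^n$$
with $l$ hidden layers of at most $m$ nodes, where all coefficients of the affine maps $A_i$ have modulus at most $\Lambda$. We write $U=lm$ and
$$H_n(l,m,\Lambda)=\sup\{h_{top}(\tau\circ g):g\in\mathcal G(l,m,\Lambda)\}.$$

The following number takes the place of the degree of a semi-algebraic unit.

**Definition 3.** A *network manifold* with $V\ge 0$ nodes is a set
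$$X=\{(x,z)\in\mathbb C^n\times\Omega^V: z_i=a_i(x,\sigma(z_1),\dots,\sigma(z_{i-1})),\ 1\le i\le V\},$$
where the $a_i$ are affine functions with arbitrary real coefficients. It is a closed complex submanifold of $\mathbb C^n\times\Omega^V$ of dimension $n$. Let $\nu(U)$ be the largest number of nondegenerate zeros of $\Pi|_X$, over all such $X$ with $V\le U$ and all complex affine maps $\Pi:\mathbb C^{n+V}\to\mathbb C^n$.

**Lemma 4.** For a tame activation, $\nu(U)<\infty$. For a Pfaffian activation, $\log\nu(U)\le CU^2$.

*Proof.* The sets of nondegenerate zeros are discrete and form a definable family. The first claim follows from Fact A.2.

For the second, parametrize $\Omega$ by the diffeomorphism $(x,s)\mapsto x+i\tanh(s)/(1+x^2)$ from $\mathbb R^2$. After adjoining $1/(1+x^2)$ and $\tanh s$, a Pfaffian chain on $\Omega$ pulls back to one on $\mathbb R^2$. The zeros are then nondegenerate solutions of $2(n+V)$ equations on $\mathbb R^{2(n+V)}$. Their degrees are at most $C$ and their common chain has length at most $CV$. Now apply Fact A.3. ∎

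## 3. Informal statement of our main results

The first result limits what large weights can achieve.

**Theorem A** (informal version of Theorem 10 and Corollary 11). For a tame activation and a fixed architecture, $H_n(l,m,\Lambda)=o(\log\log\Lambda)$. For a Pfaffian activation,
$$H_n(l,m,\Lambda)\le C\big(U^2+U\sqrt{\log\log\Lambda}\big).$$

Thus a tanh network with entropy $h$ needs either $\Omega(\sqrt h)$ nodes or weights doubly exponential in $h^2/U^2$.

The second result shows that the weights cannot be removed from the first bound, and that its rate cannot be improved.

**Theorem B** (informal version of Theorem 15). Let $\varepsilon(\Lambda)\to0$ arbitrarily slowly. There is a tame activation, as close to tanh as we like, for which
$$H_2(2,24,\Lambda)\ge\varepsilon(\Lambda)\log\log\Lambda$$
along a sequence $\Lambda\to\infty$.

Such growth is impossible on the interval, and it is impossible for semi-algebraic units in any dimension (Propositions 13 and 14).

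## 4. Connection between topological entropy and the weights

Fix a tame activation. We first remove the clipping and pass to an iterate.

**Lemma 5.** For every integer $k\ge1$,
$$H_n(l,m,\Lambda)\le n\log3+\tfrac1k\,h\big(\mathcal G(kl,m,(n+1)\Lambda^2)\big).$$

*Proof.* At each point, $\tau$ agrees with one of the $3^n$ affine maps $\tau_\omega$ that replace some coordinates by $0$ or $1$. If $g\in\mathcal G(l,m,\Lambda)$, then each $\tau_\omega\circ g$ is in the same class. A composition of $k$ such networks lies in $\mathcal G(kl,m,(n+1)\Lambda^2)$. Hence the segments of length $T$ of $(\tau\circ g)^k$ lie in $3^{nkT}$ orbit sets of this class. ∎

We will bound $h(\mathcal G)$ for $\mathcal G=\mathcal G(l,m,\Lambda)$ in such a way that the coefficient of $\log\log\Lambda$ does not depend on the architecture. Lemma 5 then divides this coefficient by $k$.

Put $\lambda=\lceil C_0U\log\Lambda\rceil$, where $C_0=C_0(n,\sigma)$ is large. In particular, we may assume that $\lambda$ exceeds any given constant. Every $g\in\mathcal G$ has the following properties.

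- **(P1)** It is $2^\lambda$-Lipschitz on $\mathbb R^n$. It is also holomorphic and $2^\lambda$-Lipschitz on the polydisc of radius $2^{-\lambda}$ about any point of $Q$.
- **(P2)** Replacing $\sigma$ by a function uniformly within $\gamma$ of it changes $g$ by at most $2^\lambda\gamma$.
- **(P3)** Replace $\sigma$ by $\ell_+$ or $\ell_-$ at some nodes. Then each output is an affine function of the input and of the values of the remaining nodes. The moduli of its coefficients sum to at most $2^\lambda$.

Indeed, one layer multiplies sizes, Lipschitz constants, errors and coefficient sums by at most $\Theta=C\Lambda m$, and $2^\lambda\ge\Theta^{10(l+1)}$. In (P1), the inputs to the nodes at the centre of the polydisc are real and of modulus at most $\Theta^{l+1}$. They move by at most $\Theta^{l+1}2^{-\lambda}$, so they stay in $\Omega$.

### 4.1 Small scales

**Lemma 6.** For integers $p\ge\lambda^2$ we have $h'(p)\le C\lambda(\log p)/p$. Consequently,
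$$h(\mathcal G)\le h(\lambda^2)+C.$$

*Proof.* Let $j=\lfloor p/(4\lambda)\rfloor$ and $T=pj$. Let $Y$ be a subset of diameter at most $2^{-p}$ of an orbit set of length $T$, and fix $(\bar x_t)\in Y$.

For $0\le b<p$ and $1\le i\le j$, put $F_{b,i}=g_{bj+i}\circ\dots\circ g_{bj+1}$. By (P1), this map is holomorphic and $2^{p/4}$-Lipschitz on the polydisc of radius $2^{-p/4}$ about $\bar x_{bj}$. There it stays within distance $1$ of $\bar x_{bj+i}$. Let $\hat F_{b,i}$ be its Taylor polynomial of degree $p$ at $\bar x_{bj}$. Cauchy's estimate on complex lines gives
$$\|F_{b,i}(x)-\hat F_{b,i}(x)\|\le\sum_{d>p}2^{(1-3p/4)d}\le2^{-p^2/2}\qquad\text{if }\|x-\bar x_{bj}\|\le2^{1-p}.$$

Define $P_0(x)=x$ and $P_{bj+i}=\hat F_{b,i}\circ P_{bj}$. These are real polynomial maps of degree at most $p^p$. For $(x_t)\in Y$, induction on $b$ gives
$$\|P_{bj+i}(x_0)-x_{bj+i}\|\le(b+1)2^{bp/4-p^2/2}\le2^{-2p-2}.$$
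The last inequality also keeps $P_t(x_0)$ within $2^{1-p}$ of $\bar x_t$, as the next step of the induction requires.

Compare each coordinate of $P_t(x_0)-\bar x_t$ with all multiples of $2^{-2p-1}$ in $[-2^{1-p},2^{1-p}]$. This uses $S\le n(T+1)2^{p+4}$ polynomials in $x_0\in\mathbb R^n$. Two elements of $Y$ with the same signs are within $2^{-2p}$ of each other. By Fact A.1,
$$r'(T,p)\le(4S+1)^n(2p^p)^n\le2^{Cp\log p}.$$
Taking logarithms and dividing by $T\ge p^2/(8\lambda)$ proves the first claim. The second follows by summing (1) over $p=\lambda^2,2\lambda^2,4\lambda^2,\dots$ ∎

### 4.2 Approximation by algebraic functions

It remains to bound $h(\lambda^2)$. Replacing $\sigma$ by a polynomial at every node would give degree $\lambda^{Cl}$, and passing to iterates would then gain nothing. We use algebraic functions instead, for which the exponent of $\lambda$ does not grow with the depth. The tool is the following Schwarz lemma.

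**Lemma 7.** Let $X$ be a closed $n$-dimensional complex submanifold of an open set $\mathcal D\subset\mathbb C^N$. Suppose that every affine map $\mathbb C^N\to\mathbb C^n$ has at most $\nu$ nondegenerate zeros on $X$, where $\nu\ge1$. Let $A\ge1\ge\rho>0$. Let $E\subset X$ satisfy $\|w\|\le A$ and $B(w,4\rho)\subset\mathcal D$ for all $w\in E$, where balls are Euclidean.

Then there is a set $Z\subset X$ with $|Z|\le(2\nu NA/\rho)^{C}$, where $C$ depends only on $n$, with the following property. Suppose $\phi$ is holomorphic on $\mathcal D$, $|\phi|\le1$ on all these balls, and $\phi|_X$ vanishes to order $L\ge1$ at every point of $Z$. Then $|\phi|\le2^{-L}$ on $E$.

*Proof.* **Step 1: packing.** By Fact A.4(a) and Sard's theorem, the volume of $X$ in a polydisc of radius $R$ is at most $\binom Nn\nu(\pi R^2)^n$. Let $S\subset X$ be an $r$-separated set in a polydisc of radius $R\ge r$, with $B(s,r/2)\subset\mathcal D$ for $s\in S$. These balls are disjoint, so Fact A.4(b) gives
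$$|S|\le\nu N^n(3R/r)^{2n}.\tag{2}$$

**Step 2: a good projection.** Fix $w\in E$, and rescale so that $w=0$ and $\rho=1$. Put
$$\kappa=\sqrt{2nN},\qquad \epsilon=\big(8\nu N^n(24\kappa)^{2n}\big)^{-1}.$$
Let $S$ be a maximal $\epsilon$-separated subset of $X\cap\overline{B(0,2)}$. By (2) and averaging, there is $R\in[1,2]$ such that $S_R=\{s\in S:||s|-R|\le\epsilon\}$ has at most $2\epsilon\nu N^n(6/\epsilon)^{2n}$ points.

Let $\Gamma$ be an $n\times N$ matrix of independent standard complex Gaussians. By Markov's inequality, its Euclidean operator norm is at most $\kappa$ with probability at least $1/2$. For $s\in S_R$ we have $|s|\ge1/2$, so $\Pr(|\Gamma s|\le2\kappa\epsilon)\le(4\kappa\epsilon)^{2n}$. These probabilities sum to at most $1/4$.

Hence there is a linear map $\Pi_0=\Gamma/\kappa$ of norm at most $1$ with $|\Pi_0|>2\epsilon$ on $S_R$. It follows that $|\Pi_0|>\epsilon$ on $X\cap\partial B(0,R)$. Subtract from $\Pi_0$ a regular value of $\Pi_0|_X$ of norm at most $\epsilon/5$. The resulting affine map $\Pi$ satisfies
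$$|\Pi|\ge\tfrac45\epsilon\ \text{ on }X\cap\partial B(0,R),\qquad|\Pi|\le\tfrac25\epsilon\ \text{ on }B(0,\epsilon/5).$$
All its zeros on $X$ are nondegenerate, so they form a set $Z_w$ of at most $\nu$ points.

**Step 3: the maximum principle.** Suppose $\phi|_X$ vanishes to order $L$ on $Z_w$. Let $q\in X\cap B(0,\epsilon/5)$. If $\Pi(q)=0$, then $\phi(q)=0$. Otherwise put
$$Y=\{z\in X:\Pi(z)\in\mathbb C\,\Pi(q)\},$$
and write $\Pi(z)=\zeta(z)\Pi(q)/|\Pi(q)|$ on $Y$.

The analytic set $Y$ is cut out of $X$ by $n-1$ equations, so it has positive dimension everywhere. Near each zero of $\zeta$ it is a smooth curve with coordinate $\zeta$. Thus $\phi/\zeta^L$ is holomorphic on $Y$. The maximum principle on $Y\cap\overline{B(0,R)}$ gives
$$|\phi(q)|\le\Big(\frac{|\Pi(q)|}{4\epsilon/5}\Big)^L\le2^{-L}.$$

Finally, undo the rescaling. Let $Z$ be the union of the sets $Z_w$ over a maximal $(\epsilon\rho/5)$-separated subset of $E$. Its size is bounded by (2). ∎

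**Proposition 8.** Let $\delta=2^{-\lambda^4}$, and let $G$ be a coordinate of some $g\in\mathcal G$. There is a real polynomial $R(x,y)$, monic in $y$ and of degree at most $(2^U\nu(U)\lambda)^C$, with the following property. For every $x\in[-1,2]^n$, the polynomial $R(x,\cdot)$ has a complex root within $2^{\lambda+1}\delta$ of $G(x)$.

*Proof.* **Step 1: truncation.** Put $A=\lambda^5$. Replace $\sigma$ by $\ell_+$ on $(A,\infty)$ and by $\ell_-$ on $(-\infty,-A)$. By (P2), the new output $\tilde G$ satisfies $|\tilde G-G|\le\delta$.

Each $x\in[-1,3]^n$ has a pattern $\omega$. It records, for each node of the new network, whether its input lies below, in, or above $[-A,A]$. There are at most $3^U$ patterns.

For a given $\omega$, substitute $\ell_\pm$ at the nodes whose inputs lie outside $[-A,A]$. The remaining nodes define a network manifold $X_\omega$, and the output is an affine function $G_\omega(x,z)$ of $x$ and the $\sigma(z_i)$. The inputs with pattern $\omega$ give a set $E_\omega\subset X_\omega$ of real points of norm at most $A$. On it, $G_\omega(x,z)=\tilde G(x)$.

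Lemma 7 applies to $E_\omega$ with $4\rho=(A+2)^{-2}$. It gives sets $Z_\omega$ of total size $J\le(2^U\nu(U)\lambda)^C$. By (P3), both $\|x\|$ and $|G_\omega|$ are at most $\beta:=2^{2\lambda}$ on the balls in that lemma.

**Step 2: an auxiliary polynomial.** Put
$$D=2(n+1)!\,\lambda^{5n}(J+1),\qquad L=\lambda^5D.$$
We seek a real polynomial $P_0(x,y)$ of degree at most $D$ such that, for every $\omega$, the function $P_0(x,G_\omega)|_{X_\omega}$ vanishes to order $L$ on $Z_\omega$. This imposes at most $2JL^n<D^{n+1}/(n+1)!$ real linear conditions on $\binom{D+n+1}{n+1}$ coefficients. So there is a solution whose largest coefficient has modulus $1$.

There are at most $(n+2)^D$ monomials. Lemma 7 therefore gives
$$|P_0(x,\tilde G(x))|\le\big((n+2)\beta\big)^D2^{-L}\le2^{-3\lambda^5D/4}\qquad\text{on }[-1,3]^n.$$
Put $d=D+1$ and $P=P_0+\eta y^d$. For small enough $\eta>0$,
$$|P(x,\tilde G(x))|\le2^{-\lambda^5d/3}\qquad\text{on }[-1,3]^n.\tag{3}$$

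**Step 3: from small values to roots.** Let $\Sigma=\{0,\delta/d,\dots,\delta\}^n$, and fix $x\in[-1,2]^n$. We claim that for some $s\in\Sigma$, the polynomial $P(x+s,\cdot)$ has a root within $\delta$ of $y_s:=\tilde G(x+s)$.

Suppose not. For $|y|\le1$, every root $\zeta$ of $P(x+s,\cdot)$ satisfies
$$\frac{|y-\zeta|}{|y_s-\zeta|}\le1+\frac{\beta+1}{\delta}\le\frac{3\beta}{\delta}.$$
By (3), $|P(x+s,y)|\le(3\beta\delta^{-1}2^{-\lambda^5/3})^d$ for all $s\in\Sigma$ and $|y|\le1$.

Now interpolate from the grid $x+\Sigma$. In one variable, the moduli of the Lagrange basis polynomials on the unit disc sum to at most $(4d/\delta)^d2^d/d!\le(22/\delta)^d$. So on the closed unit polydisc of $\mathbb C^{n+1}$,
$$|P|\le\big(3\cdot22^n\beta\,\delta^{-n-1}2^{-\lambda^5/3}\big)^d<1 .$$
This contradicts Cauchy's estimate, since $P$ has a coefficient of modulus $1$. The claim follows.

The root that we found is within $2\delta+2^\lambda\delta\le2^{\lambda+1}\delta$ of $G(x)$. Hence $R(x,y)=\prod_{s\in\Sigma}\eta^{-1}P(x+s,y)$ has the required properties. ∎

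### 4.3 The upper bound

**Lemma 9.** $h(\lambda^2)\le C\big(U+\log\nu(U)+\log\lambda\big)$.

*Proof.* Let $T=\lambda^2$ and fix $g_1,\dots,g_T\in\mathcal G$. Let $R_{t,a}$ be the polynomial of Proposition 8 for the $a$-th coordinate of $g_t$, and let $\Delta$ be the degree bound given there.

Take real variables $\xi_0,\dots,\xi_T,v_1,\dots,v_T\in\mathbb R^n$. The real and imaginary parts of the equations
$$R_{t,a}(\xi_{t-1},\,\xi_{t,a}+iv_{t,a})=0\qquad(1\le t\le T,\ 1\le a\le n)$$
define a real algebraic set $\mathcal V\subset\mathbb R^{n(2T+1)}$. The polynomials are monic in the last variable, so the projection of $\mathcal V$ to $\xi_0$ has finite fibres. Thus $\dim\mathcal V\le n$.

Given an element $(x_t)$ of the orbit set, start from $\xi_0=x_0$ and choose successively the roots provided by Proposition 8. By (P1) and induction,
$$\|\xi_t-x_t\|\le t\,2^{\lambda t+1}\delta\le2^{-T-2}.$$
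In particular $\xi_t\in[-1,2]^n$, so the construction can be continued, and it yields a point of $\mathcal V$.

Compare each $\xi_{t,a}$ with all multiples of $2^{-T-1}$ in $[-1,2]$. This uses $S\le n(T+1)2^{T+3}$ affine functions. Two segments with the same signs are within $2^{-T}$ of each other. By Fact A.1,
$$r(T,T)\le(4S+1)^n(2\Delta)^{n(2T+1)}.$$
Taking logarithms and dividing by $T$ proves the lemma. ∎

We can now prove the first main result.

**Theorem 10.** Let $\sigma$ be a tame activation. There is $C=C(n,\sigma)$ such that, for all integers $l,m,k\ge1$ and all $\Lambda\ge4$,
$$H_n(l,m,\Lambda)\le C\Big(U+\frac{\log\nu(kU)+\log\log\Lambda}{k}\Big).$$

*Proof.* Lemmas 6 and 9 give
$$h(\mathcal G(l,m,\Lambda))\le C\big(U+\log\nu(U)+\log\log\Lambda\big)$$
for all $l,m,\Lambda$. Apply this to the class in Lemma 5. ∎

**Corollary 11.** For a tame activation and fixed $l,m$, we have $H_n(l,m,\Lambda)=o(\log\log\Lambda)$ as $\Lambda\to\infty$. For a Pfaffian activation and all $l,m,\Lambda$,
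$$H_n(l,m,\Lambda)\le C\big(U^2+U\sqrt{\log\log\Lambda}\big).\tag{4}$$

*Proof.* Since $\nu(kU)<\infty$, we have $\limsup_{\Lambda\to\infty}H_n/\log\log\Lambda\le C/k$ for every $k$. In the Pfaffian case, use Lemma 4 with $k=\lceil\sqrt{\log\log\Lambda}/U\rceil$. ∎

There is also a counterpart of the approximation theorem of [BZL20]. Its proof does not use lower semicontinuity of the entropy, which fails in higher dimensions.

**Corollary 12.** For a Pfaffian activation there is $c=c(n,\sigma)>0$ with the following property. If $f:Q\to Q$ is continuous and $0<h_{top}(f)<\infty$, then there is $\delta(f)>0$ such that every $g\in\mathcal G(l,m,\Lambda)$ with $\sup_Q\|f-g\|\le\delta(f)$ satisfies
$$U^2\ge c\,h_{top}(f)\qquad\text{or}\qquad\log\log\Lambda\ge c\,h_{top}(f)^2/U^2 .$$

*Proof.* Consider the triples $(l,m,\Lambda)$ for which the right side of (4) is at most $h_{top}(f)/2$. They involve finitely many architectures, each with a compact set of weights. So the corresponding maps $\tau\circ g$ form a compact set in the uniform norm. This set does not contain $f$. Choose $\delta(f)$ smaller than its distance from $f$, and use $\|\tau\circ g-f\|\le\|g-f\|$. ∎

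### 4.4 Examples

Consider the holomorphic functions on $\Omega$ whose real and imaginary parts are Pfaffian. They are closed under sums, products, primitives, and reciprocals of nonvanishing functions. They are definable in an o-minimal structure, by Fact A.2 and the parametrization in Lemma 4.

On $|w|<\pi$, the functions $\sin w$ and $\cos w$ are polynomials in the Pfaffian chain $\tan(w/2),\cos^2(w/2)$. Since $|y|<1$ and $|xy|<1$ on $\Omega$, our class contains $e^z$ and $e^{-z^2/2}$. It therefore contains
$$\tanh z,\qquad\frac1{1+e^{-z}},\qquad\ln(1+e^z),\qquad\frac z{1+e^{-z}},\qquad\frac z{\sqrt{2\pi}}\int_{-\infty}^ze^{-w^2/2}\,dw .$$
These functions have bounded derivatives on $\Omega$ and exponentially affine tails. Hence (4) holds for tanh, sigmoid, softplus, SiLU and GELU networks.

Analyticity alone is not enough. The interval map $\tau(\sin\Lambda x)$ has at least $\lfloor\Lambda/2\pi\rfloor$ full branches, so its entropy is $\log\Lambda+O(1)$.

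## 5. Relationship between topological entropy, dimension and tameness

### 5.1 Two cases in which the architecture suffices

The next two bounds follow from standard arguments. They show that a tame example with unbounded entropy needs both a second dimension and a unit that is not semi-algebraic.

**Proposition 13.** For a tame activation, $\sup_\Lambda H_1(l,m,\Lambda)<\infty$.

*Proof.* By Fact A.2, the number of components of $\{g'=0\}$ is bounded independently of the weights. So is the number of intervals of monotonicity of $\tau\circ g$, and its logarithm bounds the entropy [MS80]. ∎

In a $(t,d_1,d_2)$ semi-algebraic unit [Tel16], the signs of $t$ polynomials of degree at most $d_1$ select an output polynomial of degree at most $d_2$. We take $t,d_1,d_2\ge1$.

**Proposition 14.** Suppose $g:\mathbb R^n\to\mathbb R^n$ has $l$ layers of at most $m$ continuous $(t,d_1,d_2)$ semi-algebraic units. Then
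$$h_{top}(\tau\circ g)\le n\big(\log3+l\log(10mtd_1)+l^2\log d_2\big).$$

*Proof.* Apply Fact A.1 layer by layer. This splits $Q$ into at most $P=3^n\prod_{i=1}^l(10mtd_1d_2^{i-1})^n$ sets, on each of which $\tau\circ g$ is a polynomial map of degree at most $d_2^l$.

Along each of the $P^T$ itineraries through these sets, the first $T$ iterates have degree at most $d_2^{lT}$. By Fact A.1, the corresponding segments split into at most $(CT2^p)^n(2d_2^{lT})^n$ sets of diameter at most $2^{-p}$. So the entropy is at most $\log P+nl\log d_2$. ∎

### 5.2 A planar architecture with unbounded entropy

**Theorem 15.** Let $\varepsilon(\Lambda)>0$ tend to $0$ as $\Lambda\to\infty$. There is a bounded, strictly increasing, tame activation $\sigma$ such that $H_2(2,24,\Lambda)\to\infty$ and
$$H_2(2,24,\Lambda_j)\ge\varepsilon(\Lambda_j)\log\log\Lambda_j$$
along a sequence $\Lambda_j\to\infty$. Moreover, $\sup_\Omega|\sigma-\tanh|$ can be made arbitrarily small.

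The activation contains a lacunary Chebyshev series. The network spends some time steps subtracting the first $j$ terms, and then one large weight magnifies the next term. The time spent does not depend on the degree of that term.

*Proof.* **Step 1: the activation.** Let $8\le N_1<N_2<\cdots$ be powers of two, to be chosen at the end, and put $t_j=N_j^2$. With $\mathsf T_N$ the Chebyshev polynomial of degree $N$, define
$$\Phi(u)=\sum_{j\ge1}16^{-t_j}\mathsf T_{N_j}(u),\qquad\sigma(z)=\tanh z+\Phi(\tanh z).$$
Since $|\mathsf T_N(u)|\le(2|u|+1)^N$, the function $\Phi$ is entire. On $[-1,1]$ we have $|\Phi'|\le\sum_jt_j16^{-t_j}<1$, so $\sigma$ is strictly increasing.

The function tanh is bounded on $\Omega$. Hence $\sigma$ satisfies conditions 1 and 2 of Definition 2, and it is definable in $\mathbb R_{\mathrm{an,exp}}$. It is uniformly close to tanh on $\Omega$ when $N_1$ is large. Since $\Phi$ is even,
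$$\tanh z=\tfrac12\big(\sigma(z)-\sigma(-z)\big),\qquad\Phi(\tanh z)=\tfrac12\big(\sigma(z)+\sigma(-z)\big).\tag{5}$$

**Step 2: a model map.** Choose a word $\iota_0\iota_1\cdots$ in the letters $1,2,3$ with two properties. The letter $3$ occurs exactly at the positions $t_j$, and exactly $\log N_j$ letters $2$ precede position $t_j$. The gaps between the $t_j$ leave enough room for this.

Fix $j$, and put
$$q=t_j+1,\qquad N=N_{j+1},\qquad c=\sum_{t<q}\iota_t16^{-t},\qquad K=10\cdot16^{N^2-q}.$$
Since $N^2\ge4(q-1)$, we have $K\ge100\cdot20^q$. On the four boxes $S_\iota=[-2,2]\times[\iota-\frac13,\iota+\frac13]$, define
$$F(x,y)=\begin{cases}\big(\tanh Ky,\ c+\tfrac1{10}\Phi(\tanh Ky)\big)&\text{on }S_0,\\ \big(x,\ 16(y-1)\big)&\text{on }S_1,\\ \big(2x^2-1,\ 16(y-2)\big)&\text{on }S_2,\\ \big(x,\ 16(y-3-\tfrac x{10})\big)&\text{on }S_3.\end{cases}$$

Let $(x,y)$ lie in $\mathcal R=[-2,2]\times[-2/K,2/K]\subset S_0$. Put $u=\tanh Ky$ and $(x_t,y_t)=F^{t+1}(x,y)$. Let $s(t)$ be the number of letters $2$ before position $t$. We claim that, for $0\le t\le q$,
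$$x_t=\mathsf T_{2^{s(t)}}(u),\qquad y_t=\sum_{t\le i<q}\iota_i16^{t-i}+\frac1{10}\sum_{i:\,t_i\ge t}16^{t-t_i}\mathsf T_{N_i}(u).$$

This holds for $t=0$. If it holds for some $t<q$, then $|x_t|\le1$ and
$$|y_t-\iota_t|\le\tfrac15+\tfrac8{75}<\tfrac13-\tfrac1{50}.$$
So the point lies in $S_{\iota_t}$, at distance more than $1/50$ from the boundary. Applying $F$ removes the leading letter. If $\iota_t=2$, it also doubles the degree of the Chebyshev polynomial in the first coordinate. If $t=t_i$, then $x_t=\mathsf T_{N_i}(u)$, and $F$ removes the $i$-th term of the series. This proves the claim. At $t=q$ we obtain
$$|Ky_q-\mathsf T_N(u)|\le\tfrac1{15}.\tag{6}$$

**Step 3: a network close to the model.** Put $W=K^3$. The constants in the $O$-terms below are absolute. On $[-4,4]^2$ we have $x=W\tanh(x/W)+O(1/W)$, the same for $y$, and
$$x^2=\frac{W^2}{\tanh''(1)}\Big(\tanh\big(1+\tfrac xW\big)+\tanh\big(1-\tfrac xW\big)-2\tanh1\Big)+O(1/W).$$
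On the four boxes, the function
$$\chi_\iota=\tfrac12\Big(\tanh\big(W(y-\iota+\tfrac12)\big)-\tanh\big(W(y-\iota-\tfrac12)\big)\Big)$$
is within $O(e^{-W/3})$ of the indicator of $S_\iota$.

Together with $Ky$, these formulas involve ten affine arguments. By (5), a first layer of 20 nodes provides the $\chi_\iota$ as affine combinations of its outputs. In the same way it provides functions $a_{\iota,1},a_{\iota,2}$ within $O(1/W)$ of the two formulas that define $F$ on $S_\iota$. These functions are $O(1)$ on $[-4,4]^2$.

Put $b_\iota=W(1-\chi_\iota)$ and
$$g_i=\sum_{\iota=0}^3W\Big(\tanh\big(b_\iota+\tfrac{a_{\iota,i}}W\big)-\tanh b_\iota\Big),\qquad i=1,2.$$
This involves twelve arguments, and hence a second layer of 24 nodes. On $S_\iota$, the term with index $\iota$ is $a_{\iota,i}+O(1/W)$ and the other terms are $O(1/W)$. All weights are $O(W^2)$. For large $j$, we conclude that
$$\|g-F\|\le K^{-2}\quad\text{on }S_0\cup S_1\cup S_2\cup S_3 .$$

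**Step 4: a horseshoe.** The map $F$ is $18$-Lipschitz on each of $S_1,S_2,S_3$. For a starting point in $\mathcal R$, induction on $t\le q$ therefore gives
$$\|g^{t+1}(x,y)-(x_t,y_t)\|\le20^tK^{-2}\le\frac1{100K}.$$
The margin $1/50$ keeps the two orbits in the same boxes during the induction.

Use the coordinate $v=Ky$ on $\mathcal R$. By (6), the map $\Psi=g^{q+1}$ sends $\mathcal R$ into itself, and the new coordinate $v'$ satisfies
$$|v'-\mathsf T_N(\tanh v)|\le\tfrac14.\tag{7}$$

At least $N/4$ of the extremal points $\cos(\pi i/N)$ of $\mathsf T_N$ lie in $[-\frac12,\frac12]$. Pairing neighbours gives $N/8$ disjoint closed intervals $I_a\subset[-0.6,0.6]$. At the two ends of each, $\mathsf T_N(\tanh v)$ takes the values $1$ and $-1$.

Call a path in $\mathcal R$ *long* if $v$ takes every value in $[-0.6,0.6]$ on it. For each $a$, a long path contains a subpath on which $v$ stays in $I_a$ and runs from one end to the other. By (7), the image of this subpath under $\Psi$ is long.

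So every finite sequence of the intervals $I_a$ is the itinerary of a point under $\Psi$. The intervals are a positive distance apart, and therefore $h_{top}(\Psi|_{\mathcal R})\ge\log(N/8)$.

**Step 5: the choice of the degrees.** Conjugate by the affine map that takes $[-4,4]^2$ to $[0,1]^2$. The clipping does not affect the orbits considered above. For large $j$, the weights are at most $K^7\le\Lambda_j:=2^{28N_{j+1}^2}$. Hence
$$H_2(2,24,\Lambda_j)\ge\frac{\log N_{j+1}-3}{N_j^2+2},\qquad\log\log\Lambda_j=2\log N_{j+1}+\log28 .$$
Given $N_j$, choose $N_{j+1}$ so large that this fraction is at least $j$, and that
$$\log N_{j+1}-3\ge\tfrac13\log\log\Lambda_j,\qquad\varepsilon(\Lambda_j)\le\frac1{3(N_j^2+2)}.$$
Since $H_2$ is nondecreasing in $\Lambda$, the theorem follows. ∎

The same lower bound holds for every $n\ge2$, by making the extra outputs constant. The construction also has a consequence outside the theory of networks.

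**Corollary 16.** There is a continuous self-map of a four-dimensional cube that is definable in $\mathbb R_{\mathrm{an,exp}}$ and has infinite topological entropy.

*Proof.* The formulas of Step 3, rescaled as in Step 5, define networks $g_{c,K}$ that depend continuously and definably on $(c,K)\in[0,4]\times[1,\infty)$. On $[0,4]\times[0,1]\times[0,1]^2$, consider
$$(c,r,z)\mapsto\big(c,\ r,\ r\cdot(\tau\circ g_{c,1/r}\circ\tau)(z/r)\big),$$
with last component $0$ when $r=0$. This map is continuous and definable. For $r>0$, it is conjugate to $\tau\circ g_{c,1/r}$ on the invariant square $\{(c,r)\}\times[0,r]^2$. The entropies of these maps are unbounded. ∎

## 6. Conclusion

We have studied when the architecture of a network controls its topological entropy. It does so for semi-algebraic units in every dimension, and for tame analytic units on the interval. For tame analytic units in dimension at least two it need not, and the optimal bound for this class is $o(\log\log\Lambda)$.

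For tanh itself, the growth in $\Lambda$ lies between a constant and $\sqrt{\log\log\Lambda}$. By Theorem 10, a single-exponential estimate $\nu(U)\le2^{O(U)}$ in place of Khovanskii's bound would give entropy $O(lm)$ for all weights. By Theorem 15, any proof of boundedness must use a property of tanh that arbitrarily small o-minimal analytic perturbations can destroy.

## Appendix A. Facts from real and complex geometry

**Fact A.1** [BPR05]. Let $\mathcal V\subset\mathbb R^d$ be a real algebraic set of dimension at most $n$, defined by polynomials of degree at most $\Delta$, where $\Delta\ge1$. The number of sign vectors in $\{-,0,+\}^S$ that $S$ polynomials of degree at most $\Delta$ take on $\mathcal V$ is at most
$$\sum_{j\le n}\binom Sj4^j\Delta(2\Delta-1)^{d-1}\le(4S+1)^n(2\Delta)^d .$$

**Fact A.2.** In a family of sets definable in an o-minimal structure, the number of connected components is uniformly bounded [vdD98]. The structure $\mathbb R_{\mathrm{an,exp}}$, generated by the restricted analytic functions and the real exponential, is o-minimal [DM94]. So is the structure generated by the Pfaffian functions on the spaces $\mathbb R^d$ [Wil99].

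A *Pfaffian chain* of length $s$ and degree $\alpha$ consists of real analytic functions $f_1,\dots,f_s$ such that each first partial derivative of $f_i$ is a polynomial of degree at most $\alpha$ in $x,f_1,\dots,f_i$. A *Pfaffian function* of degree $\beta$ is a polynomial of degree $\beta$ in $x,f_1,\dots,f_s$.

**Fact A.3** [Kho91, LN26]. Consider $d$ Pfaffian functions on $\mathbb R^d$ of degree at most $\beta\ge1$, with a common chain of length $s$ and degree $\alpha\ge1$. They have at most $2^{s(s-1)/2}\beta^d\big(d(\alpha+\beta)\big)^s$ nondegenerate common zeros.

**Fact A.4** [Chi89]. Let $X$ be a closed $n$-dimensional complex submanifold of an open set $\mathcal D\subset\mathbb C^N$.

(a) (Wirtinger) The $2n$-dimensional volume of an open part of $X$ is the sum of the volumes of its projections to the $\binom Nn$ coordinate subspaces of dimension $n$, counted with multiplicity.

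(b) (Lelong) If $w\in X$ and $B(w,r)\subset\mathcal D$, then $X\cap B(w,r)$ has volume at least $\pi^nr^{2n}/n!$.

## References

[BLY15] D. Burguet, G. Liao and J. Yang, Asymptotic h-expansiveness rate of $C^\infty$ maps, *Proc. London Math. Soc.* 111 (2015).

[BN17a] G. Binyamini and D. Novikov, The Pila–Wilkie theorem for subanalytic families: a complex analytic approach, *Compos. Math.* 153 (2017).

[BN17b] G. Binyamini and D. Novikov, Wilkie's conjecture for restricted elementary functions, *Ann. of Math.* 186 (2017).

[BN19] G. Binyamini and D. Novikov, Complex cellular structures, *Ann. of Math.* 190 (2019).

[BP89] E. Bombieri and J. Pila, The number of integral points on arcs and ovals, *Duke Math. J.* 59 (1989).

[BPR05] S. Basu, R. Pollack and M.-F. Roy, On the Betti numbers of sign conditions, *Proc. Amer. Math. Soc.* 133 (2005).

[BS14] M. Bianchini and F. Scarselli, On the complexity of neural network classifiers: a comparison between shallow and deep architectures, *IEEE Trans. Neural Netw. Learn. Syst.* 25 (2014).

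[BZL20] K. Bu, Y. Zhang and Q. Luo, Depth-width trade-offs for neural networks via topological entropy, arXiv:2010.07587.

[Chi89] E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.

[CNP20] V. Chatziafratis, S. G. Nagarajan and I. Panageas, Better depth-width trade-offs for neural networks through the lens of dynamical systems, arXiv:2003.00777.

[CNPW19] V. Chatziafratis, S. G. Nagarajan, I. Panageas and X. Wang, Depth-width trade-offs for ReLU networks via Sharkovsky's theorem, arXiv:1912.04378.

[DM94] L. van den Dries and C. Miller, On the real exponential field with restricted analytic functions, *Israel J. Math.* 85 (1994).

[Gha26] B. Gharesifard, On the topology of neural network superlevel sets, arXiv:2603.02973.

[GKP99] J. Gwoździewicz, K. Kurdyka and A. Parusiński, On the number of solutions of an algebraic equation on the curve $y=e^x+\sin x$, $x>0$, and a consequence for o-minimal structures, *Proc. Amer. Math. Soc.* 127 (1999).

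[Gro03] M. Gromov, On the entropy of holomorphic maps, *Enseign. Math.* 49 (2003).

[KCG94] P. Koiran, M. Cosnard and M. Garzon, Computability with low-dimensional dynamical systems, *Theoret. Comput. Sci.* 132 (1994).

[KCS+26] A. Kratsios, G. Cousins, H. Sáez de Ocáriz Borde, B. J. Kim and S. Brugiapaglia, Every feedforward neural network definable in an o-minimal structure has finite sample complexity, arXiv:2605.07097.

[KH95] A. Katok and B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge University Press, 1995.

[Kho91] A. G. Khovanskii, *Fewnomials*, American Mathematical Society, 1991.

[KM97] M. Karpinski and A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, *J. Comput. System Sci.* 54 (1997).

[LN26] M. Lotz and A. Natarajan, Khovanskii's Bezout-type theorem for Pfaffian functions: a self-contained proof, and applications, arXiv:2607.29267.

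[Moo90] C. Moore, Unpredictability and undecidability in dynamical systems, *Phys. Rev. Lett.* 64 (1990).

[MS80] M. Misiurewicz and W. Szlenk, Entropy of piecewise monotone mappings, *Studia Math.* 67 (1980).

[SC21] C. Sanford and V. Chatziafratis, Expressivity of neural networks via chaotic itineraries beyond Sharkovsky's theorem, arXiv:2110.10295.

[Tel16] M. Telgarsky, Benefits of depth in neural networks, *Conference on Learning Theory* (2016).

[vdD98] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[Wil99] A. J. Wilkie, A theorem of the complement and some new o-minimal structures, *Selecta Math.* 5 (1999).

[Yom91] Y. Yomdin, Local complexity growth for iterations of real analytic mappings and semicontinuity moduli of the entropy, *Ergodic Theory Dynam. Systems* 11 (1991).
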